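# Optimal Transparency Report Privacy Beyond Binary Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithmic transparency report (ATR) discloses how records are mapped to decisions, which can help an adversary infer private attributes. Chen, Golubchik and Pal asked for the report that minimizes the adversary's maximum confidence under fidelity constraints, and proposed a linear-time solution for *binary* decisions. We solve the problem for *any* number $k$ of outcomes and arbitrary sensitivity weights. For every fixed $k$, we compute an exactly optimal report in linear time. For unrestricted $k$, we compute in nearly linear time a report that meets the fidelity constraints exactly and whose confidence is within a factor $1+\epsilon$ of optimal. We also show that the earlier binary formula omits a term, and we correct it. Finally, we prove that the largest possible algebraic degree of the optimum is exactly $k-1$. The optimum is therefore always expressible by radicals if and only if $k\le5$.

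## 1 Introduction

Automated decisions about credit, admission and treatment are increasingly expected to come with an explanation. An ATR supplies one by announcing the probability with which each record receives each outcome. Someone who has read the report and sees a person's outcome can then reason backwards to that person's private attributes.

Chen, Golubchik and Pal [1] proposed announcing a perturbed decision mapping that stays close to the true one and minimizes the adversary's maximum confidence. Their main theorem gives a closed form and a linear-time algorithm when there are two outcomes and all private values are equally sensitive. Many processes, however, assign one of several credit tiers or dosages, and some private values are more damaging than others. *To our knowledge, the only method proposed for such cases is bisection over linear programs* [1, 2].

**Goal** - We seek the optimal report for any number of outcomes, at essentially the cost of reading the input.

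**Research Contributions** - Our results are the following.

- We prove a min-max formula for the optimal privacy that has only $k$ variables, however many records there are. It leads to an *exact linear-time* algorithm for every fixed $k$. (See Theorem 1(a), (b).)
- We give a *nearly linear-time* approximation scheme for unrestricted $k$ that never violates a fidelity constraint. (See Theorem 1(c).)
- We show that Theorem 1 of [1] can overstate the achievable privacy, and we prove the correct binary formula. (See Section 2 and Corollary 1.)
- We determine the worst-case algebraic degree of the optimum. This rules out a rational formula for $k\ge3$ and a formula in radicals for $k\ge6$. (See Theorem 2.)

## 2 Demonstrating a Gap in the Binary Scheme

We begin with the female applicants in the credit card example of [1, Section 8]. Suppose that each announced probability may differ from the true one by at most $0.5$.

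| Annual income | Share | True approval rate | Announced by [1] | Optimal |
|---|---|---|---|---|
| below 100k | 0.60 | 0 | 0.5 | 0.5 |
| 100k–200k | 0.25 | 0 | 0 | 0.5 |
| above 200k | 0.15 | 1 | 0.5 | 0.5 |

Theorem 1 of [1] reports a maximum confidence of $0.48$. Yet under the mapping it prescribes, an approved applicant has low income with probability $0.3/0.375=0.8$. The true optimum is $0.6$, the confidence that the adversary already has from the prior. Lemma 5 of [1] identifies this prior bound, but the theorem and its algorithm do not impose it. We return to this example in Section 5.

## 3 Problem Setup

This section recalls the model of [1] and adds sensitivity weights. The problem separates over groups of records with equal public attributes, and the overall optimum is the largest group optimum [1, Lemma 3]. We therefore work within one group.

### 3.1 Decision Mappings and Fidelity

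The group has $n$ records $x$, with probabilities $p_x>0$ summing to one. The outcomes form a set $\mathcal A$ of size $k\ge2$. We describe an announced mapping $\tilde D$ by the matrix $q_{xa}=p_x\tilde D_a(x)$, whose column sums are $s_a(q)=\sum_xq_{xa}$. For $B\subseteq\mathcal A$ we write $q_x(B)=\sum_{a\in B}q_{xa}$, and similarly for other vectors indexed by outcomes.

Fidelity is specified by bounds $0\le l_{xa}\le u_{xa}$. The admissible reports form the set

$$Q=\{q:\ l\le q\le u,\ \ q_x(\mathcal A)=p_x\text{ for all }x\},$$

which we assume is nonempty. With $D$ the true mapping, this includes $\delta$-fidelity, $|\tilde D-D|\le1-\delta$, and $\alpha$-fidelity, $\alpha D\le\tilde D\le D/\alpha$.

We replace $u_{xa}$ by $\min\{u_{xa},p_x-l_x(\mathcal A\setminus a)\}$ and $l_{xa}$ by $\max\{l_{xa},p_x-u_x(\mathcal A\setminus a)\}$. This takes linear time, preserves $Q$, and makes every bound attainable. In particular,

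$$u_{xa}\le p_x-l_x(\mathcal A\setminus a).\tag{1}$$

Let $E=\{(x,a):u_{xa}>0\}$ and $N=|E|\le nk$.

### 3.2 Privacy Measure and Optimization Formulation

Each record has a weight $w_x>0$, with smaller weights for more sensitive values.

**Definition 1.** (*Weighted Maximum Confidence*) The confidence of a report and the optimal privacy are

$$\mathrm{Conf}(q)=\max_{x,\ a:\,s_a(q)>0}\frac{q_{xa}}{w_x\,s_a(q)},\qquad \beta^*=\min_{q\in Q}\mathrm{Conf}(q).\tag{OPT}$$

The minimum exists because the sublevel sets $\{q\in Q:q_{xa}\le\beta w_xs_a(q)\ \forall x,a\}$ are compact. For $w\equiv1$, (OPT) is the problem of [1]. For $w=p$, $\log\mathrm{Conf}(q)$ is the worst-case pointwise maximal leakage [3].

Put $W_a=\sum_{x:(x,a)\in E}w_x$. Summing over column $a$ shows that

$$s_a(q)>0\ \Longrightarrow\ \mathrm{Conf}(q)\,W_a\ge1.\tag{2}$$

Running times count arithmetic operations and comparisons. An algebraic number is represented exactly by a polynomial and the index of a real root.

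## 4 Linear-Time Optimal Privacy Solution

We first establish two properties of (OPT). We then state the main theorem and examine when a closed form is possible.

### 4.1 Solution Properties

Give each outcome a *ceiling* $t_a\ge0$, and let $Q(t)=\{q\in Q:q_{xa}\le w_xt_a\ \forall x,a\}$. Define

$$L_a=\max_x\frac{l_{xa}}{w_x},\qquad \kappa_S=\max_x\frac{p_x-u_x(\mathcal A\setminus S)}{w_x},\qquad \beta_{\min}=\kappa_{\mathcal A}=\max_x\frac{p_x}{w_x},$$

$$C=\{t\in\mathbb R^k:\ t_a\ge L_a\text{ for all }a,\ \ t(S)\ge\kappa_S\text{ for all nonempty }S\subseteq\mathcal A\}.$$

With $c_{xa}=\min\{u_{xa},w_xt_a\}$, define the concave nondecreasing functions

$$g_B(t)=\sum_x\min\{c_x(B),\ p_x-l_x(\mathcal A\setminus B)\},\qquad B\subseteq\mathcal A.$$

For $t\in C$, each ordering of the outcomes defines a *priority report*. In every row, start from $l$ and raise the entries to $c_{xa}$ in that order, stopping when the row sums to $p_x$.

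**Lemma 1.** *$Q(t)$ is nonempty if and only if $t\in C$. For $t\in C$ and $\beta>0$, some $q\in Q(t)$ satisfies $t\le\beta s(q)$ if and only if $t(B)\le\beta g_B(t)$ for all $B\subseteq\mathcal A$. In that case, $q$ can be taken to be a mixture of at most $k$ priority reports.*

*Proof.* See Appendix A.

*Lemma Insight* - The ceilings must be high enough for every record to place its probability. They must also be low enough for each set $B$ of outcomes to collect mass $t(B)/\beta$. The most that $B$ can collect is $g_B(t)$.

The second property concerns turning any positive array $v\in\mathbb R^E$ into an admissible report. Writing $\mathrm{med}$ for the median, set

$$y_{xa}(v)=\mathrm{med}\Big(l_{xa},\frac{v_{xa}}{z_x},u_{xa}\Big),\qquad \rho_{xa}(v)=\frac{v_{xa}}{y_{xa}(v)},$$

where $z_x>0$ is chosen so that $y_x(\mathcal A)=p_x$. Entries of $y$ outside $E$ are zero, and sums involving $\rho$ are restricted to $E$. Let $1/U$ be the smallest of the numbers $u_{xa}$, for $(x,a)\in E$, and $w_x/\max_{x'}w_{x'}$.

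**Lemma 2.** *The report $y(v)\in Q$ is well defined, and the following hold.*

1. *The map $\rho$ is continuous, coordinatewise nondecreasing and homogeneous of degree one. Every entry of $\rho(\mathbf 1)$ is at most $2NU$.*
2. *If $h$ is nondecreasing and $q\in Q$, then $\sum q_{xa}h(\rho_{xa})\le\sum y_{xa}h(\rho_{xa})$.*
3. *If $|\gamma|>1$, then $\Psi_\gamma(v)=\sum y_{xa}\rho_{xa}^\gamma$ is continuously differentiable, with $\partial\Psi_\gamma/\partial v_{xa}=\gamma\rho_{xa}^{\gamma-1}$.*

*Proof.* See Appendix B.

*Lemma Insight* - Suppose that the columns of $v$ satisfy the privacy constraint and the ratios $\rho_{xa}$ are nearly equal. Then $y$ is admissible and nearly as private as $v$. Parts 2 and 3 let us equalize the ratios by adding mass to $v$.

### 4.2 Optimal Privacy and Solutions

**Theorem 1.** *Consider (OPT) with arbitrary bounds and weights.*

**(a)** *The optimal privacy is*

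$$\beta^*=\min_{t\in C}\phi(t),\qquad\text{where }\ \phi(t)=\max_{B:\ t(B)>0}\frac{t(B)}{g_B(t)}$$

*and a zero denominator gives $+\infty$. For every minimizer $t$, some mixture of at most $k$ priority reports is optimal.*

**(b)** *For every fixed $k$, the exact value $\beta^*$ and an optimal report can be computed deterministically in time $O(n)$.*

**(c)** *For every $k$ and every $\epsilon\in(0,1/2]$, a report $q\in Q$ with $\mathrm{Conf}(q)\le(1+\epsilon)\beta^*$ can be computed deterministically in time*

$$O\big(N\epsilon^{-2}\log^4(NU/\epsilon)\big),$$

*where the implied constant is absolute.*

*Proof.* See Appendix C.

*Practical Implications of Theorem* - Part (b) extends the linear running time of [1] to every fixed number of outcomes, although its constant grows very quickly with $k$. Part (c) is intended for large $k$. It approximates only the privacy level, so every guarantee derived from fidelity remains intact.

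Part (c) performs a binary search on $\beta$ using Algorithm 1. Scale the weights so that $\max_xw_x=1$, and set

$$\Gamma=\frac{2NU}{\epsilon},\qquad r=\Big\lceil\frac{6\ln\Gamma}{\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon}{2r},\qquad h_\mu(\rho)=\rho^{r-1}-(1+\epsilon)\mu\,\rho^{-r-1}.$$

Let $\Pi_a$ be the set of probability vectors $\pi$ on $\{x:(x,a)\in E\}$ with $\pi_x\le\beta w_x$. These are the posteriors that the privacy constraint permits.

**Algorithm 1** (Testing a privacy level $\beta$)

1. Delete all outcomes with $\beta W_a<1$. Reject if no member of $Q$ vanishes on all of them. Otherwise restrict $Q$ and $E$ to the remaining outcomes.
2. Set $v_{xa}\leftarrow Uw_x$ for $(x,a)\in E$.
3. For each $\mu=1,(1+\epsilon),(1+\epsilon)^2,\dots$ not exceeding $\Gamma^{6r}$, run one *phase*. A phase visits each outcome $a$ as follows.
   - (i) Store $\hat\rho_x\leftarrow\rho_{xa}(v)$ for all $x$ with $(x,a)\in E$.
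   - (ii) Find $\pi\in\Pi_a$ minimizing $\sum_x\pi_xh_\mu(\hat\rho_x)$. If the minimum is nonnegative, end the visit.
   - (iii) Add a growing multiple of $\pi$ to column $a$ of $v$ until one of two events occurs. If the entries of $v$ sum to $\Gamma^2$, go to Step 5. If some $\rho_{xa}$ reaches $(1+\eta)\hat\rho_x$, *refresh* $\hat\rho_x\leftarrow\rho_{xa}$ and go to (ii).
4. Reject.
5. Return $y(v)$ if $\mathrm{Conf}(y(v))\le e^{5\epsilon}\beta$. Otherwise reject.

### 4.3 Theorem Insights on Closed Forms

With two outcomes, the minimization in Theorem 1(a) can be carried out explicitly.

**Corollary 1.** *For $\mathcal A=\{0,1\}$,*

$$\beta^*=\max\{\beta_0,\beta_1,\beta_p,\beta_{\min}\},\qquad \beta_a=\frac{L_a}{\sum_x\min\{u_{xa},w_xL_a\}},\qquad\beta_p=L_0+L_1,$$

*where $\beta_a=0$ if $L_a=0$.*

*Proof.* Since all bounds are attainable, $u_{xa}=p_x-l_{x,1-a}$. Hence $C=\{t\ge L:\ t_0+t_1\ge\beta_{\min}\}$, and $g_{\{a\}}(t)$ equals $g_a(t_a):=\sum_x\min\{u_{xa},w_xt_a\}$. On $C$ we have $c_x(\mathcal A)\ge p_x$ by Lemma 1, so $g_{\mathcal A}=1$ and $g_0+g_1\ge1$.

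Let $\beta$ be the stated maximum. The ratio $t_a/g_a(t_a)$ is nondecreasing, so $\phi\ge\beta$ on $C$.

Conversely, consider the nonempty segment $\{t\ge L:\ t_0+t_1=\beta\}\subseteq C$. Because $g_0+g_1\ge1$, it is covered by its two closed subsets $\{t_a\le\beta g_a(t_a)\}$, $a=0,1$. The subset for $a$ contains the endpoint with $t_a=L_a$. A segment is connected, so the subsets meet, and $\phi\le\beta$ at a common point. ∎

For $w\equiv1$, the quantities $\beta_0,\beta_1,\beta_p$ are those of [1]. Thus the value $\max\{\beta_0,\beta_1,\beta_p\}$ stated there is correct exactly when it is at least $\beta_{\min}$. The next theorem shows that no formula of this kind exists for three or more outcomes.

**Theorem 2.** *Let $\mathbb F$ be the field generated by the entries of $p,l,u,w$.*

**(a)** *The number $\beta^*$ is algebraic over $\mathbb F$, of degree at most $k-1$.*

**(b)** *For every $k\ge3$, there is a rational instance with $w\equiv1$ and $\alpha$-fidelity in which the minimal polynomial of $\beta^*$ has degree $k-1$ and Galois group $S_{k-1}$.*

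*Consequently, $\beta^*$ is expressible by radicals over $\mathbb F$ for all instances with $k$ outcomes if and only if $k\le5$.*

*Proof.* See Appendix D.

## 5 Numerical Examples

We first revisit Section 2, where $p=(0.6,0.25,0.15)$ and $\delta=0.5$. Here $L_0=0.3$ and $L_1=0.075$, so

$$\beta_0=\frac{0.3}{0.3+0.25+0.075}=0.48,\qquad\beta_1=\frac13,\qquad\beta_p=0.375,\qquad\beta_{\min}=0.6.$$

Corollary 1 gives $\beta^*=0.6$. At $\delta=0.9$ it gives $0.675$, in agreement with [1].

The fourth term can also matter at high fidelity. Take $p=(0.6,0.4)$, $D\equiv1/2$ and $\delta=0.9$. The formula of [1] gives $0.5$, while its prescribed report has confidence $9/13$. Announcing $D$ unchanged achieves the optimum $0.6$.

Next, consider three outcomes and eleven records, with $w\equiv1$ and $\alpha=3/4$.

- For each outcome $0,1,2$, three records of population one receive it with certainty.
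- One record of population three receives outcomes $1$ and $2$ with equal probability.
- One record of population three receives outcomes $0$ and $2$ with equal probability.

The true mapping has confidence $1/3$. Now let both large records announce outcome $2$ with probability $(\sqrt5-1)/2$. All three outcomes then have confidence $(5-\sqrt5)/10\approx0.276$. Lowering either of these two probabilities raises the confidence at outcome $0$ or $1$. Every other change raises it at outcome $2$. Hence $\beta^*=(5-\sqrt5)/10$, which attains the degree bound of Theorem 2.

## 6 Related Work

The closest work is [1], which introduced the model, its decomposition into groups, and three of the four terms in Corollary 1. Its binary solution already truncates each column at a common level. Our ceilings make those levels the optimization variables.

A related line of work designs mechanisms under pointwise maximal leakage [3]. Grosse, Saeidian and Oechtering [4] maximize convex utilities at a given leakage. Song and Oechtering [2] minimize leakage when prescribed entries must vanish, which is a case of (OPT) with $w=p$. They obtain a closed form when every permitted output has positive probability, *but use bisection over linear programs in general*. Theorem 1 covers their general problem, and also allows nonzero lower bounds and arbitrary upper bounds.

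Our methods draw on classical optimization. Lemma 1 uses Edmonds' greedy argument for polymatroids [5]. The exact algorithm follows Megiddo's prune-and-search method [6], which has been applied to separable and block-structured programs with few linking constraints [7, 8]. Those programs have fixed linear constraints, whereas $\beta$ multiplies the variables in (OPT) and may be irrational at the optimum.

Algorithm 1 adapts Young's method for mixed packing and covering [9, 10], including its phases and lazily refreshed estimates. That method requires nonnegative coefficients and satisfies constraints approximately. Here the privacy constraints have mixed signs and fidelity must hold exactly, which we handle with the potentials of Lemma 2. Using Galois groups to exclude closed forms in optimization goes back to Bajaj [11].

## 7 Summary

We reduced optimal report privacy to a problem with one variable per outcome, and solved it exactly in linear time for every fixed number of outcomes. For an unrestricted number of outcomes, we gave a nearly linear-time approximation that preserves fidelity. We also corrected the binary formula and showed that the worst-case algebraic degree is $k-1$. We leave open whether an exact algorithm can be linear in $n$ and polynomial in $k$.

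# APPENDIX

## A Proof of Lemma 1

The set $Q(t)$ is nonempty exactly when $l\le c$ and $c_x(\mathcal A)\ge p_x$ for all $x$. These conditions are equivalent to $t\in C$, because

$$c_x(B)=\min_{S\subseteq B}\{w_xt(S)+u_x(B\setminus S)\}.\tag{3}$$

Every $q\in Q(t)$ satisfies $q_x(B)\le\min\{c_x(B),p_x-l_x(\mathcal A\setminus B)\}$. Hence $\sum_{a\in B}s_a(q)\le g_B(t)$, which proves necessity. A priority report attains equality whenever $B$ is an initial segment of its ordering.

For sufficiency, let $s^\sigma$ be the vector of column sums of the priority report with ordering $\sigma$. Suppose that no convex combination of the $s^\sigma$ dominates $t/\beta$. By separation, there is $\nu\ge0$ with $\nu\cdot s^\sigma<\nu\cdot t/\beta$ for every $\sigma$. Choose $\sigma=(a_1,\dots,a_k)$ in nonincreasing order of $\nu$, and put $B_j=\{a_1,\dots,a_j\}$ and $\nu_{a_{k+1}}=0$. Then

$$\nu\cdot s^\sigma=\sum_j(\nu_{a_j}-\nu_{a_{j+1}})\,g_{B_j}(t)\ \ge\ \frac1\beta\sum_j(\nu_{a_j}-\nu_{a_{j+1}})\,t(B_j)=\frac{\nu\cdot t}{\beta},$$

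a contradiction. Finally, the coordinates of each $s^\sigma$ sum to one, so $k$ of these vectors suffice by Carathéodory's theorem. ∎

## B Proof of Lemma 2

The row sum $y_x(\mathcal A)$ is continuous and nonincreasing in $z_x$. It equals $u_x(\mathcal A)\ge p_x$ for small $z_x$ and tends to $l_x(\mathcal A)$ as $z_x\to\infty$. Thus a suitable $z_x$ exists if $l_x(\mathcal A)<p_x$. If $l_x(\mathcal A)=p_x$, then (1) gives $u=l$ in this row, and every $z_x$ works. Each entry is monotone in $z_x$, so $y$ is unique.

*Part 1.* With $v_{xa}/0=\infty$, we have $\rho_{xa}=\mathrm{med}(v_{xa}/u_{xa},\,z_x,\,v_{xa}/l_{xa})$. Let $v\le v'$, with multipliers $z_x$ and $z'_x$. If $z'_x<z_x$, then $v/z_x\le v'/z_x\le v'/z'_x$ in row $x$, so $z_x$ also works for $v'$. We may therefore assume $z_x\le z'_x$, which proves monotonicity. Homogeneity is immediate, and the two properties together imply continuity.

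For $v=\mathbf 1$ we have $p_x\le l_x(\mathcal A)+N/z_x$, so (1) gives $u_{xa}\le l_{xa}+N/z_x$. Either $y_{xa}=u_{xa}$ or $y_{xa}=\max\{l_{xa},1/z_x\}$. In both cases $y_{xa}\ge u_{xa}/(N+1)$, so $\rho_{xa}\le2NU$.

*Part 2.* If $\rho_{xa}>z_x$ then $y_{xa}=u_{xa}$, and if $\rho_{xa}<z_x$ then $y_{xa}=l_{xa}$. Thus

$$\big(h(\rho_{xa})-h(z_x)\big)(q_{xa}-y_{xa})\le0.$$

Sum these inequalities, using that $q$ and $y$ have equal row sums.

*Part 3.* Let $y',\rho'$ correspond to another array $v'$. Convexity of $\rho\mapsto\rho^\gamma$ gives, entry by entry,

$$y'(\rho')^\gamma\ge\gamma\rho^{\gamma-1}v'-(\gamma-1)\rho^\gamma y'.$$

The function $(\gamma-1)\rho^\gamma$ is increasing. Summing and applying Part 2 with $q=y'$ yields

$$\Psi_\gamma(v')\ge\Psi_\gamma(v)+\sum\gamma\rho_{xa}^{\gamma-1}(v'_{xa}-v_{xa}).$$

The same inequality holds with $v$ and $v'$ exchanged. Continuity of $\rho$ now gives the claim. ∎

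## C Proof of Theorem 1

### C.1 The Min-Max Formula

Let $t\in C$ have $\phi(t)<\infty$. Lemma 1 gives a mixture $q$ of at most $k$ priority reports with $q_{xa}\le w_xt_a\le\phi(t)w_xs_a(q)$. Thus $\beta^*\le\mathrm{Conf}(q)\le\phi(t)$.

Conversely, let $q^*$ be optimal and put $t^*=\beta^*s(q^*)$. Then $q^*\in Q(t^*)$, so Lemma 1 gives

$$t^*\in C,\qquad\phi(t^*)\le\beta^*,\qquad t^*(\mathcal A)=\beta^*.\tag{4}$$

This proves part (a). ∎

### C.2 The Exact Algorithm

Constants in this subsection depend on $k$. We use two standard facts. Medians can be found in linear time [13]. Also, by quantifier elimination, a problem with boundedly many variables and polynomial inequalities of bounded degree can be solved exactly in $O(1)$ operations [12]. This includes comparing algebraic numbers of bounded degree.

**Step 1: Removing discontinuities.** The function $\phi$ can jump when a coordinate vanishes. For each nonempty $Z\subseteq\{a:W_a>0\}$, define $\omega_Z=\max_{a\in Z}1/W_a$ and

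$$\phi_Z=\max\{\phi,\omega_Z\},\qquad C_Z=\{t\in C:\ t_a=0\text{ for }a\notin Z,\ \ t(\mathcal A)\le1/\min_xw_x\}.$$

If $Z$ is the support of $t^*$, then (2) and (4) give $t^*\in C_Z$ and $\phi_Z(t^*)=\beta^*$. Since $\phi_Z\ge\phi$, it suffices to minimize $\phi_Z$ on each nonempty $C_Z$ and take the best result.

By (1), $p_x-l_x(\mathcal A\setminus B)>0$ whenever $u_x(B)>0$. Hence, for $t\ge0$ supported in $Z$ with $t(B)$ sufficiently small,

$$g_B(t)=\sum_{a\in B}W_at_a\ge t(B)/\omega_Z.$$

By monotonicity, $g_B(t)>0$ whenever $t(B)>0$. The display also shows that $B$ does not affect $\phi_Z$ near $t(B)=0$. Therefore $\phi_Z$ is finite and continuous on the compact set $C_Z$.

We next claim that, for $t^0,t^1\in C_Z$,

$$\phi_Z(t^1)<\phi_Z(t^0)\ \Longrightarrow\ \phi_Z(t)<\phi_Z(t^0)\ \text{ for all }t\text{ strictly between }t^0\text{ and }t^1.\tag{5}$$

Put $\bar\beta=\phi_Z(t^0)$. By continuity, there is $t'$ strictly between $t$ and $t^1$ with $\phi_Z(t')<\bar\beta$. The points $t$ and $t'$ have the same support. If $t(B)>0$, the concave function $\tau\mapsto\bar\beta g_B(\tau)-\tau(B)$ is positive at $t'$ and nonnegative at $t^0$, so it is positive at $t$. Since also $\omega_Z<\bar\beta$, claim (5) follows.

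**Step 2: Breakpoints.** The *breakpoints* of record $x$ are the hyperplanes

$$t_a=\frac{u_{xa}}{w_x}\quad(a\in\mathcal A),\qquad t(S)=\frac{p_x-l_x(\mathcal A\setminus B)-u_x(B\setminus S)}{w_x}\quad(\emptyset\ne S\subseteq B\subseteq\mathcal A).$$

There are at most $K=k+3^k$ of them. Each has the form $t(S)=\xi$ for one of fewer than $2^k$ *directions* $S$. A breakpoint is *live* on a polytope $P$ if $\xi$ lies strictly between the minimum and maximum of $t(S)$ on $P$. By (3), a record with no live breakpoint contributes an affine function on $P$ to every $g_B$. These functions can be identified in constant time.

A subproblem consists of:

- a nonempty polytope $P\subseteq C_Z$, given by lower and upper bounds on the sums $t(S)$;
- a list of at most $m$ records;
- for each $B$, an affine function equal on $P$ to the total contribution of the unlisted records to $g_B$.

Let $T_j(m)$ be the time to minimize $\phi_Z$ on $P$ when the live breakpoints of listed records have at most $j$ directions. Shrinking $P$ creates no live breakpoints.

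If $j=0$ or $m=0$, every $g_B$ is affine on $P$. After summing the contributions, we minimize $\beta$ subject to $t\in P$, $\beta\ge\omega_Z$ and $t(B)\le\beta g_B(t)$ for all $B$. This problem has bounded size. Thus $T_0(m)=O(m+1)$ and $T_j(0)=O(1)$.

**Step 3: Pruning.** Fix a direction $S$ with live breakpoints, and let $\xi$ be a median of their values, counted with multiplicity. Let $\xi^-<\xi<\xi^+$ be the adjacent distinct live values. If either does not exist, use the corresponding endpoint of the range of $t(S)$ on $P$.

Write $f(\xi)$ for the minimum of $\phi_Z$ on $P\cap\{t(S)=\xi\}$. Such a slice has no live breakpoint of direction $S$. We can therefore compute $f(\xi^-)$, $f(\xi)$ and $f(\xi^+)$ in time $3T_{j-1}(m)$.

*Case 1: $f(\xi^-)\le f(\xi)$.* Some minimizer on $P$ has $t(S)\le\xi$. Otherwise a minimizer $t^1$ has $t^1(S)>\xi$ and $\phi_Z(t^1)<f(\xi^-)$. Joining it to the best point of the slice at $\xi^-$ and applying (5) gives $f(\xi)<f(\xi^-)$, a contradiction. We restrict $P$ to $t(S)\le\xi$, which removes at least half of the live breakpoints of direction $S$.

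*Case 2: $f(\xi^+)\le f(\xi)$.* Symmetrically, we restrict $P$ to $t(S)\ge\xi$.

*Case 3: $f(\xi)<\min\{f(\xi^-),f(\xi^+)\}$.* By (5), no point with $t(S)\notin[\xi^-,\xi^+]$ has value below $f(\xi)$. The two slabs $t(S)\in[\xi^-,\xi]$ and $t(S)\in[\xi,\xi^+]$ have no live breakpoint of direction $S$. Solving both finishes the subproblem in time $2T_{j-1}(m)$.

Apply this step up to $\lceil\log_2(2K)\rceil$ times in each direction. Unless Case 3 has finished the subproblem, at most $m/2$ live breakpoints remain. Remove every record without one from the list, and add its contributions to the stored affine functions. This gives

$$T_j(m)\le T_j(\lfloor m/2\rfloor)+O\big(T_{j-1}(m)+m\big).$$

By induction on $j<2^k$, we obtain $T_j(m)=O(m+1)$. All cuts are made at values in the field of the input. Other algebraic numbers are only compared or returned, so their degrees stay bounded.

**Step 4: Recovering the report.** Given $\beta^*$ and a minimizer $t$, compute all $k!$ priority reports and their column sums in time $O(n)$. The mixture in Lemma 1 is then found by a linear program of bounded size. This proves part (b). ∎

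### C.3 The Nearly Linear-Time Algorithm

By (2), every report with $\mathrm{Conf}\le\beta$ vanishes on the outcomes deleted in Step 1. That step rejects exactly when a deleted entry has $l_{xa}>0$, or the remaining upper bounds of some row sum to less than $p_x$. Otherwise the restricted $Q$ is nonempty and (1) still holds. Lemma 2 therefore applies to the restricted instance.

Each initial column of $v$ is a multiple of $(w_x/W_a)_x\in\Pi_a$. By convexity, column $a$ remains a multiple of a member of $\Pi_a$. Throughout the run $1\le v_{xa}\le\Gamma^2$, so $y_{xa}\le1$ and Lemma 2(1) give

$$1\le\rho_{xa}\le\Gamma^3,\qquad y_{xa}\ge\Gamma^{-3}.\tag{6}$$

**Running time of a test.** Put $J=\epsilon^{-2}\log^2\Gamma$. There are $O(J)$ phases. Each $\rho_{xa}$ never decreases, and it grows by a factor of at least $1+\eta$ between its refreshes. By (6), there are $O(NJ)$ refreshes in total. We show that each refresh, and each entry at the start or end of a visit, costs $O(\log\Gamma)$ amortized time.

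For each record, keep the keys $v_{xa}/u_{xa}$ and $v_{xa}/l_{xa}$ in a balanced search tree, with subtree sums of $l$, $u$ and $v$ for each kind of key. Between consecutive keys, the row sum is affine in $1/z_x$. Updating an entry, evaluating the row sum and finding $z_x$ therefore take time $O(\log\Gamma)$.

During a visit to $a$, only $v_{xa}$ changes in row $x$. The ratio $\rho_{xa}$ reaches a prescribed larger value $z$ at

$$v_{xa}=z\cdot\mathrm{med}(l_{xa},R,u_{xa}),\qquad R=p_x-\sum_{b\ne a}\mathrm{med}(l_{xb},v_{xb}/z,u_{xb}).$$

Indeed, if $R\in[l_{xa},u_{xa}]$, then $z_x=z$ is valid there. If $R>u_{xa}$, then $z_x<z$ and $y_{xa}=u_{xa}$. If $R<l_{xa}$, then $z_x>z$ and $y_{xa}=l_{xa}$. The displayed value is positive even when $l_{xa}=0$, since then the current values satisfy $z>\rho_{xa}\ge z_x$ and hence $R\ge y_{xa}>0$.

We store each $v_{xa}$ as an affine function of the mass added so far, and keep the next refresh times in a heap. The trees are updated at the end of the visit.

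Since $h_\mu$ is increasing, the optimal $\pi$ fills records up to $\beta w_x$ in increasing order of $\hat\rho_x$, with ties broken by index. Increasing one key can only increase the other coordinates of $\pi$. After refreshing $x$, we therefore set $\pi_x=0$ and give the released mass to the unsaturated records in order, using a second heap. All recipients but the last become saturated, and a saturated record stays saturated until its own refresh. So the number of coordinate changes is $O(1)$ per refresh and per initialized entry.

Each change updates the heaps and the sum $\sum_x\pi_xh_\mu(\hat\rho_x)$ in time $O(\log\Gamma)$, with powers computed by repeated squaring. One test thus takes time $O(N\epsilon^{-2}\log^3\Gamma)$.

**The test accepts if $\beta\ge\beta^*$.** The entries of $y$ sum to one, so

$$F=\Psi_r^{1/r},\qquad G=\Psi_{-r}^{-1/r}$$

are power means of the ratios $\rho_{xa}$. By Lemma 2(3),

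$$\frac{\partial F}{\partial v_{xa}}=\Big(\frac{\rho_{xa}}F\Big)^{r-1},\qquad\frac{\partial G}{\partial v_{xa}}=\Big(\frac G{\rho_{xa}}\Big)^{r+1}.\tag{7}$$

In particular, neither mean decreases during the run. We claim that in every phase

$$\mu\le F^{r-1}G^{r+1}.\tag{8}$$

For $\mu=1$, this follows from (6). Now suppose that a phase has finished. When its visit to $a$ ended, $\sum_x\pi_xh_\mu(\hat\rho_x)\ge0$ held for every $\pi\in\Pi_a$. The current ratios are at least these stored values, so the same inequality holds with $\rho_{xa}$ in place of $\hat\rho_x$.

Every column of an optimal report $q^*$ is a nonnegative multiple of a member of $\Pi_a$. Lemma 2(2) therefore gives

$$0\le\sum q^*_{xa}h_\mu(\rho_{xa})\le\sum y_{xa}h_\mu(\rho_{xa}).$$

By the power mean inequality,

$$(1+\epsilon)\mu\le\frac{\sum y_{xa}\rho_{xa}^{r-1}}{\sum y_{xa}\rho_{xa}^{-r-1}}\le F^{r-1}G^{r+1}\le\Gamma^{6r}.$$

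Hence another phase follows, and (8) holds in it. Step 4 is never reached, so the test reaches Step 5.

While $\pi$ is being added, we have $\sum_x\pi_xh_\mu(\hat\rho_x)<0$ and $\hat\rho_x\le\rho_{xa}\le(1+\eta)\hat\rho_x$. Since $(1+\epsilon)(1+\eta)^{2r}\le e^{2\epsilon}$, it follows that

$$\sum_x\pi_x\rho_{xa}^{r-1}\le e^{2\epsilon}\mu\sum_x\pi_x\rho_{xa}^{-r-1}.$$

By (7) and (8), $F$ grows at most $e^{2\epsilon}$ times as fast as $G$.

Initially $v\le U\mathbf 1$, so $F\le2NU^2\le\epsilon\Gamma^2$. At Step 5, $F\ge\sum y_{xa}\rho_{xa}=\Gamma^2$. At that point, therefore, $(1-\epsilon)F\le e^{2\epsilon}G$, and so $F\le e^{4\epsilon}G$. Using $y_{xa}\ge\Gamma^{-3}$, we obtain

$$\frac{\max\rho_{xa}}{\min\rho_{xa}}\le\Gamma^{6/r}\,\frac FG\le e^{5\epsilon}.$$

Consequently,

$$\frac{y_{xa}}{\sum_{x'}y_{x'a}}\le e^{5\epsilon}\frac{v_{xa}}{\sum_{x'}v_{x'a}}\le e^{5\epsilon}\beta w_x,$$

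and the test accepts.

**Searching over $\beta$.** A rejection implies $\beta<\beta^*$. An acceptance supplies $y\in Q$ with $\mathrm{Conf}(y)\le e^{5\epsilon}\beta$. Also $1/n\le\beta^*\le U$.

Run binary search on the grid $(1+\epsilon)^i/(2n)$, from $i=0$ to its first point above $U$. After $O(\log\Gamma)$ tests we have two adjacent points, the lower below $\beta^*$ and the upper accepted. The resulting report has $\mathrm{Conf}\le e^{6\epsilon}\beta^*$. Replacing $\epsilon$ by $\epsilon/12$ proves part (c). ∎

## D Proof of Theorem 2

### D.1 The Upper Bound

Suppose that $\lambda^*=1/\beta^*$ is not algebraic of degree at most $k-1$ over $\mathbb F$. In particular, $\lambda^*\notin\mathbb F$. By Theorem 1(a), for $\lambda>0$ the system

$$t\in C,\qquad\lambda t(B)\le g_B(t)\quad(B\subseteq\mathcal A)$$

is solvable exactly when $\lambda\le\lambda^*$.

By (3), each summand of $g_B$ is a minimum of affine functions. Choosing one for each record, in all possible ways, expands the constraints involving $g_B$ into finitely many *packing rows*

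$$\sum_{a\in B}(\lambda-m_a)t_a\le\zeta,\qquad m_a,\zeta\in\mathbb F,\quad\zeta\ge0.$$

Restrict $\lambda$ to an interval around $\lambda^*$ containing none of the numbers $m_a$.

A row with some $m_a>\lambda^*$ is redundant. To see this, remove $a$ from $B$ and from each chosen set $S$ in (3). This produces a packing row with the same remaining coefficients and no larger right side. Since $t_a\ge0$ on $C$, it implies the original row. By induction on $|B|$, we may keep only rows whose coefficients are positive on their set $B$.

By Helly's theorem and finiteness, some fixed subsystem $\Sigma$ of at most $k+1$ inequalities is minimally unsolvable along a sequence $\lambda_i\downarrow\lambda^*$. At $\lambda^*$ it is solvable. It therefore has a basic solution given by Cramer's rule, whose slacks are, up to sign, ratios of minors of the augmented matrix.

Some minor that is a nonzero polynomial in $\mathbb F[\lambda]$ must vanish at $\lambda^*$. Otherwise all these signs would persist near $\lambda^*$, and $\Sigma$ would remain solvable. By assumption, this minor has degree at least $k$. Thus $\lambda$ occurs in at least $k$ rows of $\Sigma$ and in all $k$ variable columns.

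The packing rows alone have the solution $t=0$. So $\Sigma$ consists of exactly $k$ packing rows and one inequality defining $C$, with left side $t(S)$, say. By Farkas' lemma and minimality at $\lambda_i$, the indicator vector of $S$ is a strictly positive combination of the packing coefficient vectors. These vectors are nonnegative and their supports cover $\mathcal A$. Hence $S=\mathcal A$, and the inequality is $t(\mathcal A)\ge\beta_{\min}$.

Take $t^*$ from (4). We have $\beta^*\ge\beta_{\min}$ and $\beta^*\notin\mathbb F$, so $\theta=\beta_{\min}/\beta^*<1$. The point $\theta t^*$ satisfies $t(\mathcal A)\ge\beta_{\min}$. For each packing row there are two possibilities.

- If $t^*$ vanishes on $B$, the row holds at $\theta t^*$ for every $\lambda$.
- Otherwise its left side is positive at $(t^*,\lambda^*)$, so it holds strictly at $(\theta t^*,\lambda^*)$.

Thus $\theta t^*$ solves $\Sigma$ for all $\lambda$ near $\lambda^*$, a contradiction. ∎

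### D.2 The Lower Bound

Let $d=k-1\ge2$. We first recall why monic rational polynomials of degree $d$ with Galois group $S_d$ are dense among monic real polynomials, following the construction in [14]. Choose three primes larger than $d$. Choose a monic integer polynomial whose reductions modulo them are squarefree, with factor degrees $(d)$, $(d-1,1)$ and $(2,1,\dots,1)$. By Dedekind's theorem, every monic rational polynomial with the same reductions has these three cycle types in its Galois group, which is therefore $S_d$. Such polynomials are dense, since denominators coprime to the three primes are unrestricted.

We can thus choose such a polynomial $H$ with one root in each of $(1,2),\dots,(d-1,d),(d,\infty)$. Write

$$\frac{H(\lambda)}{\prod_{a=1}^d(\lambda-a)}=1-\sum_{a=1}^d\frac{e_a}{\lambda-a},\qquad e_a=-\frac{H(a)}{\prod_{b\ne a}(a-b)}.$$

The number $H(a)$ has sign $(-1)^{d-a+1}$, and the product $\prod_{b\ne a}(a-b)$ has sign $(-1)^{d-a}$. So each $e_a$ is a positive rational. Let $\lambda_0>d$ be the largest root, and put $\tau_a=e_a/(\lambda_0-a)$. Then $0<\tau_a<1$ and $\sum_a\tau_a=1$.

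Take outcomes $0,1,\dots,d$ and the following records. We leave their masses unnormalized, which does not affect confidence.

1. One record of mass $1$ has a true decision uniform on $\{1,\dots,d\}$.
2. For each $a\ge1$, there are $a-1$ records of mass $1$ with true decisions uniform on $\{0,a\}$.
3. For each $a\ge1$, some records of total mass $e_a$ always receive $a$. Each has rational mass at most $\tau_a$.
4. There are $\lceil\lambda_0\rceil$ records of mass $1$ that always receive $0$.

Under $\alpha$-fidelity, zero probabilities remain zero. Given an admissible report, let $t_a$ be the largest entry in column $a$. The first record forces $\sum_{a\ge1}t_a\ge1$, so $t_a\ge\tau_a$ for some $a\ge1$. That column has total mass at most $at_a+e_a$. Therefore

$$\mathrm{Conf}\ge\frac{t_a}{at_a+e_a}\ge\frac{\tau_a}{a\tau_a+e_a}=\frac1{\lambda_0}.$$

For the reverse inequality, let each record of the first two kinds place mass $\tau_a$ on each outcome $a\ge1$ available to it, and any remainder on outcome $0$. This report has the same support as the true mapping, so it is admissible for every sufficiently small rational $\alpha>0$. Each column $a\ge1$ has confidence $1/\lambda_0$. Column $0$ has entries at most $1$ and total mass at least $\lambda_0$.

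Hence $\beta^*=1/\lambda_0$, whose minimal polynomial has degree $d$ and Galois group $S_d$.

Finally, every polynomial of degree at most four is solvable by radicals, whereas $S_d$ is not solvable for $d\ge5$. This proves the last assertion of the theorem. ∎
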